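# The Minimax Width of Anytime Valid Confidence Bands under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations may depend arbitrarily on the past, a confidence band for the time-averaged conditional distribution function (CDF) cannot always shrink. We ask how wide it has to be. For the CDF the asymptotic answer is exactly $3/4$, attained by an explicit band that is quadratic in the empirical CDF. We then determine the answer for every separable family of indicator functions. The only possible minimax widths are
$$0,\quad \tfrac34,\quad \tfrac78,\quad \tfrac{11}{12},\quad \dots,\quad 1-\tfrac1{4d},\quad\dots,\quad 1,$$
and a combinatorial parameter $d$ of the family decides which one occurs. The same parameter gives the exact amount, $1-1/(2d)$, by which the uniform martingale law of large numbers fails. We work out the result for group-specific thresholds, interval probabilities and multivariate CDFs.

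## 1 INTRODUCTION

Let $X_1,X_2,\ldots$ be a data stream in which the law of each observation can be any function of the earlier ones. For real-valued data, Mineiro and Howard (2023) proposed to infer
$$\overline F_t(v)=\frac1t\sum_{s\le t}F_s(v),\qquad F_s(v)=\mathbb P(X_s\le v\mid X_{1:s-1}).$$
Hultberg, Zachariah and Ribeiro (2026) extended this target to a family of functions $f(\cdot,v)$, indexed by *probes* $v\in\mathcal V$:
$$\mu_t(v)=\frac1t\sum_{s\le t}\theta_s(v),\qquad \theta_s(v)=\mathbb E[f(X_s,v)\mid X_{1:s-1}].\tag{1}$$

Both papers give bands that hold at all times and all probes, and that shrink on well-behaved streams. No CDF band can shrink on every stream, because the uniform martingale law of large numbers fails for thresholds. On an increasing sequence, for example, the CDF bands of Hultberg et al. contain all of $[0,1]$ to the right of the data.

How much can still be inferred when a band cannot shrink? Existing theory says when the worst-case error tends to zero. We compute its limit in the remaining cases, with three main results.

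- **The CDF.** Up to a vanishing error, every stream satisfies $\frac12\widehat F_t^2\le\overline F_t\le1-\frac12(1-\widehat F_t)^2$, where $\widehat F_t$ is the empirical CDF. This band has width at most $3/4$. No valid band has a smaller worst-case width, however it uses the data.
- **All families of sets.** We define a *star index* $d\in\{0,1,\dots,\infty\}$. The minimax width is $0$ for $d=0$ and $1-1/(4d)$ otherwise. For $1\le d<\infty$ we give a band that is optimal at every value of the empirical mean.
- **Examples.** Every value of $d$ occurs. Interval probabilities have minimax width $7/8$. Multivariate CDFs have minimax width $1$, although an informative upper bound remains available.

## 2 PROBLEM FORMULATION

The observations take values in a standard Borel space $\mathcal X$, and each $f(\cdot,v):\mathcal X\to\{0,1\}$ is measurable. We assume that the family is *separable*: every $f(\cdot,v)$ is the pointwise limit of a sequence from a fixed countable subfamily. The conditional means in (1) are computed from regular conditional laws $P_s$. Write $\widehat\mu_t(v)=\frac1t\sum_{s\le t}f(X_s,v)$ and $[n]=\{1,\dots,n\}$.

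Fix $\alpha\in(0,1/2)$. A *band* is a sequence of functions $0\le L_t\le U_t\le1$ of the data $X_{1:t}$ and the probe $v$. Formulas for bands are always clipped to $[0,1]$. A band is *valid* if, for every stream,
$$\boxed{\ \mathbb P\big(\forall t\ge1,\ \forall v\in\mathcal V:\ L_t(v)\le\mu_t(v)\le U_t(v)\big)\ge1-\alpha.\ }\tag{2}$$

We study the *minimax width* and the *worst-case deviation*,
$$\mathsf w=\inf_{\text{valid bands}}\ \limsup_{t\to\infty}\ \sup_{x_{1:t},\,v}\big(U_t(v)-L_t(v)\big),$$
$$\Delta=\lim_{t\to\infty}\ \sup_{\text{streams}}\ \mathbb E\sup_v|\widehat\mu_t(v)-\mu_t(v)|.$$
The existence of the last limit is part of our result. If only i.i.d. streams were allowed, $\Delta$ would be $0$ for finite VC dimension and $1$ otherwise.

## 3 RELATED WORK

**Confidence bands for CDFs.** For i.i.d. data, Massart (1990) gives fixed-time bands and Howard and Ramdas (2022) give time-uniform ones. Under arbitrary dependence, the width guarantee of Mineiro and Howard (2023) depends on the smoothness of the target. That of Hultberg et al. (2026), the work closest to ours, depends on the depth of the probe in the binary search tree of the data. Neither guarantee keeps the worst-case width below one.

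**Sequential uniform convergence.** It is known that $\Delta=0$ exactly when the Littlestone dimension is finite (Rakhlin et al., 2015; Alon et al., 2021). Our subject is the case of infinite dimension. Our upper bound uses a many-sample version of the sequential symmetrization of Rakhlin et al. It also adapts the counting of rank decreases from Ben-David et al. (2009), which we express through the cell refinements of Hultberg et al.

**Stars and trees.** The star number is due to Hanneke and Yang (2015), and Hanneke et al. (2024) use infinite trees of stars in active learning. Our index uses finite trees with stars of a fixed size. Guingona and Hill (2015) study related tree ranks in model theory. Stars and thresholds are the unavoidable patterns in large set systems (Balogh and Bollobás, 2005; Hanneke and Shaeiri, 2026). Those results produce one large pattern, whereas we need a specific pattern that can be nested inside itself indefinitely.

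**Ramsey arguments.** Alon et al. (2019) and Fioravanti et al. (2024) prove lower bounds for private learning by passing to a subset, or a subtree, on which an arbitrary algorithm behaves homogeneously. We apply this device to bands.

## 4 RESULTS FOR CDF

We begin with $f(x,v)=\mathbf 1\{x\le v\}$ on $\mathbb R$.

**Theorem 4.1.** Let $\rho_t=\sqrt{\ln(2t(t+1)/\alpha)/(2t)}$. The band
$$L_t(v)=\tfrac12\big(\widehat F_t(v)-\rho_t\big)_+^2,\qquad U_t(v)=1-\tfrac12\big(1-\widehat F_t(v)-\rho_t\big)_+^2$$
satisfies (2) with $\mu_t=\overline F_t$.

**Proof idea.** For continuous conditional laws, the variables $F_s(X_s)$ are i.i.d. uniform, and $X_s\le v$ implies $F_s(v)\ge F_s(X_s)$. If a fraction $q$ of the data lies below $v$, then $t\overline F_t(v)$ is at least the sum of the smallest $qt$ of these uniforms. That sum is close to $tq^2/2$. See Appendix B.

**Theorem 4.2.** For the CDF, $\mathsf w=3/4$ and $\Delta=1/2$.

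**Proof idea.** Draw each observation uniformly from a window, and nest a much smaller window inside it for the next step. Call an observation *low* if it falls in the lowest fraction $q$ of its window. Consider two rules.

- Stream A puts the next window just above a low observation, and otherwise at the bottom of the current window.
- Stream B puts the next window at the top of the current window after a low observation, and otherwise just below the observation.

At a probe in the last window, $\overline F_t\approx q^2/2$ under A and $\overline F_t\approx1-(1-q)^2/2$ under B. Yet the relative order of the data and the probe has the same law in both streams. A Ramsey argument provides values on which a given band essentially depends only on this order. The band must then cover both numbers, which are $3/4$ apart when $q=1/2$. Formally, this is the case $d=1$ of Theorem 5.6.

**Remark 4.3.** The band of Theorem 4.1 is invariant under increasing transformations. It can be intersected with the band of Hultberg et al., each at level $\alpha/2$. The intersection keeps their rate on well-behaved streams and has the optimal worst-case width.

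## 5 STAR TREES AND GENERAL FAMILIES

A *pattern* is a finite $0$–$1$ matrix $B$. We write $\mathcal A$ for its set of row indices, $\mathcal A^{\le n}$ for the words of length at most $n$, and $\preceq$ for the prefix order. A *copy* of $B$ in $V\subseteq\mathcal V$ consists of points $x_c$ and probes $v_a\in V$ with $f(x_c,v_a)=B_{ac}$. The *cell* of row $a$ is the set of all probes in $V$ that agree with $v_a$ on these points.

**Definition 5.1 (Recurrent pattern).** A *$B$-tree of height $n$* consists of probes $v_\sigma$ for $\sigma\in\mathcal A^{\le n}$, and points $x_{\tau,c}$ for $|\tau|<n$ and each column $c$, such that
$$f(x_{\tau,c},v_\sigma)=B_{ac}\qquad\text{whenever }\tau a\preceq\sigma.\tag{3}$$
For nonempty $V$, the *rank* $\operatorname{rk}_B(V)$ is the supremum of the heights of $B$-trees with all probes in $V$. The pattern is *recurrent* if $\operatorname{rk}_B(\mathcal V)=\infty$.

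Rank is monotone in $V$. If $V$ has a copy of $B$ whose cells all have rank at least $n$, then $\operatorname{rk}_B(V)\ge n+1$, by joining trees under a new root. Recurrence is preserved when rows or columns are deleted, permuted or repeated. The Littlestone dimension is the rank of the one-column pattern $(0,1)^\top$.

**Definition 5.2 (Star index).** Let $I_k$ be the identity matrix, and let $1-I_k$ be its entrywise complement. Let $d^+$ and $d^-$ be the suprema of the $k$ for which $I_k$ and $1-I_k$, respectively, are recurrent. The *star index* is $d=0$ if the Littlestone dimension is finite, and $d=\max\{d^+,d^-\}\ge1$ otherwise.

Thresholds on $\mathbb R$ have infinite Littlestone dimension and no copy of $I_2$, so $d=1$.

### 5.1 The quadratic band

For integers $k,R\ge0$, put
$$\varepsilon_t(k,R)=\frac1t+\sqrt{\frac{\big(R(R+1)(k+1)+3\big)\ln(t+1)+\ln(2/\alpha)}{2t}}.$$

**Theorem 5.3.** For every stream, each of the following holds with probability at least $1-\alpha/2$, simultaneously for all $t$ and $v$.

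1. If $k\ge1$ and $\operatorname{rk}_{I_{k+1}}(\mathcal V)\le R$, then $\mu_t(v)\ge\widehat\mu_t(v)^2/(2k)-\varepsilon_t(k,R)$.
2. If the Littlestone dimension is at most $R$, then $\mu_t(v)\ge\widehat\mu_t(v)-\varepsilon_t(0,R)$.

Part 2 is a form of the known uniform law, included because it has the same proof. For $1\le d<\infty$, apply part 1 to $f$ and to $1-f$, with $R$ the larger of the two ranks. This gives the valid band
$$L_t(v)=\frac{\widehat\mu_t(v)^2}{2d}-\varepsilon_t(d,R),\qquad U_t(v)=1-\frac{(1-\widehat\mu_t(v))^2}{2d}+\varepsilon_t(d,R).\tag{4}$$

### 5.2 Optimality

A random walk down an $I_d$-tree produces a probe with $\widehat\mu_t=1$ and $\mu_t=1/d$. This misses (4) by a factor of two, and it says nothing about the other side of the band. Both gaps are closed by the following structure result.

Let the *staircase* $S=S_{d,m}$ have rows $(j,i)\in[d]\times\{0,\dots,m\}$, columns $(j',l)\in[d]\times[m]$, and entries $\mathbf 1\{j=j',\ l\le i\}$.

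**Proposition 5.4.** If $1\le d<\infty$, then for every $m$ some pattern of the form
$$\begin{pmatrix}S_{d,m}&*\\ *&1-S_{d,m}\end{pmatrix}\tag{5}$$
is recurrent. In particular, $d^+=d^-$.

**Proof idea.** We make a tall $I_d$-tree homogeneous, so that the value of a probe at a point off its path depends only on how the two paths separate. Since large stars are not recurrent, each of the $d$ columns then defines a lexicographic comparison of paths, and these comparisons are pairwise different. From them we assemble both staircases. See Appendix D.

**Theorem 5.5.** Let $1\le d<\infty$ and $q\in[0,1]$, and let $t$ and $\eta>0$ satisfy $2\alpha+4e^{-2t\eta^2}<1$. For every valid band there are data $x_{1:t}$ and a probe $v$ with $|\widehat\mu_t(v)-q|\le\eta$ and
$$L_t(v)\le\frac{q^2}{2d}+2\eta,\qquad U_t(v)\ge1-\frac{(1-q)^2}{2d}-3\eta.$$

Both ends of (4) are thus forced on the same data and at the same probe. The proof uses coverage only at time $t$, so giving up anytime validity would not reduce the limiting width.

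**Theorem 5.6 (Classification).** For every separable family of indicator functions:

| Star index | Minimax width $\mathsf w$ | Worst-case deviation $\Delta$ |
|---|---|---|
| $d=0$ | $0$ | $0$ |
| $1\le d<\infty$ | $1-\dfrac1{4d}$ | $1-\dfrac1{2d}$ |
| $d=\infty$ | $1$ | $1$ |

**Remark 5.7 (Estimation).** For $1\le d<\infty$, the estimator $\frac12+\frac1{2d}(\widehat\mu_t-\frac12)$ is asymptotically minimax for the expected supremum error, with risk $\mathsf w/2$ (Appendix E). For the CDF it equals $\frac14+\frac12\widehat F_t$ and has risk $3/8$, compared with $1/2$ for $\widehat F_t$.

## 6 OTHER DISTRIBUTION FUNCTIONS

The families below are separable, by approximating probes from above with rational ones. Each contains thresholds and so has infinite Littlestone dimension.

### 6.1 Group-specific thresholds

Let an observation be a group label and a score, $(j,y)\in[k]\times\mathbb R$. For $v\in\mathbb R^k$, let $f((j,y),v)=\mathbf 1\{y\le v_j\}$.

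Among any $k+1$ points two share a group, and then one of their columns dominates the other. Hence neither $I_{k+1}$ nor $1-I_{k+1}$ has a copy. Conversely, take an open box of probes with centre $y$. The points $(j,y_j)$ give a copy of $I_k$ whose cells again contain open boxes, so $I_k$ is recurrent by induction. Thus $d=k$, and every finite positive index occurs.

### 6.2 Interval probabilities

Let $f(x,(a,b))=\mathbf 1\{a<x\le b\}$. For $a<0<b$ the endpoints act as two separate thresholds, so the preceding argument makes $I_2$ recurrent. Convexity excludes a copy of $1-I_3$.

Every $I_k$ has a copy, but $I_3$ has no copy among intervals containing a fixed point $x_0$. Indeed, two of any three points lie on the same side of $x_0$, and an interval that contains $x_0$ and the farther one contains the nearer one. Therefore $\operatorname{rk}_{I_3}(\mathcal V)=1$ and $d=2$, which gives $\mathsf w=7/8$ and $\Delta=3/4$. This example shows why the index counts only recurrent stars.

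### 6.3 Multivariate CDF

Let $f(x,v)=\mathbf 1\{x\le v\}$ componentwise on $\mathbb R^k$, with $k\ge2$. In any open box, choose $n$ points with increasing first coordinates and decreasing second coordinates. Probes slightly above one of these points dominate no other. This is a copy of $I_n$ whose cells contain open boxes. Hence $d=\infty$ and $\mathsf w=1$.

An upper bound is nevertheless available. In a copy of $1-I_n$, each point is the strict maximum in some coordinate, so $n\le k$. Theorem 5.3 applied to $1-f$ gives, with probability at least $1-\alpha/2$,
$$\overline F_t(v)\le1-\frac{(1-\widehat F_t(v))^2}{2k}+\varepsilon_t(k,0)\qquad\text{for all }t,v.$$
The constant $2k$ is optimal by Theorem 5.5, because points on the positive coordinate axes and probes in $(0,\infty)^k$ reproduce the family of Section 6.1.

## 7 DISCUSSION

For families of sets, the failure of the uniform martingale law takes only a discrete set of sizes. Whenever the star index is finite, some inference survives on every stream. For positive finite index, the quadratic band (4) describes exactly how much survives in the worst case.

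The streams in our lower bound depend on the horizon and on the band, so the results do not conflict with fast rates on particular streams. We have not treated $\alpha\ge1/2$ or real-valued families such as importance-weighted indicators. It also remains open whether the logarithm in the second-order term $\varepsilon_t$ can be reduced to an iterated logarithm for every family of finite index.

# APPENDIX

## A PROOF ROADMAP

Appendices B, C and D are independent of each other. Appendix E derives Theorem 5.5 from Proposition 5.4, and then combines it with Theorem 5.3. Besides Hoeffding's lemma and inequality, we use the following results.

**Massart (1990).** The empirical CDF $G_t$ of $t$ i.i.d. uniforms satisfies $\mathbb P(\sup_{u\in[0,1]}|G_t(u)-u|>\rho)\le2e^{-2t\rho^2}$.

**Turán.** A graph on $n$ vertices without a clique of size $k+1$ has at most $(1-1/k)n^2/2$ edges.

**Sauer–Shelah.** A family of VC dimension $D$ has at most $(n+1)^D$ traces on $n$ points.

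**Shelah–Hodges** (see Alon et al., 2019, Theorem 3 of the arXiv version). If the Littlestone dimension is infinite, then for every $N$ there are points $y_1,\dots,y_N$ and probes $u_0,\dots,u_N$ with $f(y_l,u_i)=\mathbf 1\{l\le i\}$.

**Milliken (1979), finite form.** Call $e:\mathcal A^{\le n}\to\mathcal A^{\le N}$ a *strong embedding* if words of equal length have images of equal length, and $e(\tau)a\preceq e(\tau a)$ for all $\tau a\in\mathcal A^{\le n}$. Fix a finite alphabet $\mathcal A$, heights $h\le n$ and a finite set of colours. For sufficiently large $N$, every colouring of the strong embeddings $\mathcal A^{\le h}\to\mathcal A^{\le N}$ admits a strong embedding $e:\mathcal A^{\le n}\to\mathcal A^{\le N}$ such that $e\circ e'$ has the same colour for all strong embeddings $e':\mathcal A^{\le h}\to\mathcal A^{\le n}$.

By (3), pulling back the labels of a $B$-tree along any map with $e(\tau)a\preceq e(\tau a)$ gives another $B$-tree.

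## B MISSING PROOFS §4

**Proof of Theorem 4.1.** Let $\zeta_s$ be i.i.d. uniform and independent of the stream, and put
$$\xi_s=F_s(X_s-)+\zeta_s\big(F_s(X_s)-F_s(X_s-)\big).$$
Given $X_{1:s-1}$ and $\zeta_{1:s-1}$, this variable is uniform on $[0,1]$. So the $\xi_s$ are i.i.d. uniform (Rosenblatt, 1952; Rüschendorf, 2009).

By Massart's inequality and $\sum_t1/(t(t+1))=1$, with probability at least $1-\alpha$ their empirical CDF is within $\rho_t$ of the identity for every $t$. On this event, the $i$th smallest of $\xi_{1:t}$ is at least $(i/t-\rho_t)_+$. Since $X_s\le v$ implies $F_s(v)\ge\xi_s$,
$$\overline F_t(v)\ge\frac1t\sum_{i\le t\widehat F_t(v)}\Big(\frac it-\rho_t\Big)_+\ge\int_0^{\widehat F_t(v)}(u-\rho_t)_+\,du=L_t(v).$$
Likewise, $X_s>v$ implies $1-F_s(v)\ge1-\xi_s$. The same calculation for the variables $1-\xi_s$, on the same event, gives the upper bound. ∎

## C THE QUADRATIC BAND

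The count in the next lemma is the digraph form of Turán's theorem (Brown and Harary, 1970).

**Lemma C.1.** Let $y_1,\dots,y_n\in\mathcal X$, and let $K\ne\emptyset$ contain no copy of $I_{k+1}$ on these points. For $c\in[0,1]$, put
$$p(v)=\frac1n\sum_if(y_i,v),\qquad g_i=\max_{v\in K}\big(cf(y_i,v)-p(v)\big)_+.$$
Then $g_i\in[0,1]$ and $\frac1n\sum_ig_i\le kc^2/2$.

**Proof.** Let $Q=\{i:g_i>0\}$. For $i\in Q$ choose a maximizer $v_i$, which must satisfy $f(y_i,v_i)=1$. Join $i,j\in Q$ if $f(y_i,v_j)=f(y_j,v_i)=0$. A clique of size $k+1$ would be a copy of $I_{k+1}$. Each unjoined pair contributes at least one to the following sum, so Turán's theorem gives
$$\sum_{i,j\in Q}f(y_j,v_i)\ge|Q|+\binom{|Q|}2-\Big(1-\frac1k\Big)\frac{|Q|^2}2\ge\frac{|Q|^2}{2k}.$$
With $u=|Q|/n$, it follows that $\frac1n\sum_ig_i\le cu-u^2/(2k)\le kc^2/2$. ∎

**Proof of Theorem 5.3.** By separability and dominated convergence, we may assume that $\mathcal V$ is countable. A lower bound on a rank is witnessed by finitely many probes, so all quantities below are measurable. We first prove part 1. Fix $t$ and $c\in[0,1]$.

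*Auxiliary samples.* Generate the stream as follows. At step $s$, draw $Y_s=(Y_{s,1},\dots,Y_{s,t})$ i.i.d. from $P_s(\cdot\mid X_{1:s-1})$. Then draw an independent uniform index $J_s\in[t]$ and set $X_s=Y_{s,J_s}$. The law of the stream is unchanged. Put $p_s(v)=\frac1t\sum_if(Y_{s,i},v)$ and
$$Z_0=\sup_v\sum_{s\le t}\big(cf(X_s,v)-\theta_s(v)\big),\qquad Z=\sup_v\sum_{s\le t}\big(cf(X_s,v)-p_s(v)\big).$$
The unselected draws do not influence the stream, so given $X_{1:t}$ those of step $s$ still have law $P_s$. Hence $\mathbb E[p_s(v)\mid X_{1:t}]\le\theta_s(v)+1/t$, and $Z_0\le1+\mathbb E[Z\mid X_{1:t}]$. By Jensen's inequality,
$$\mathbb Ee^{\lambda(Z_0-1)}\le\mathbb Ee^{\lambda Z}\qquad(\lambda>0).\tag{6}$$

*Refinement.* Write $\operatorname{rk}$ for $\operatorname{rk}_{I_{k+1}}$, and start from the partition $\{\mathcal V\}$. At step $s$, divide each part $V$ into classes according to the trace on $Y_s$. Each class of rank smaller than $\operatorname{rk}(V)$ becomes a part of its own. The union of the other classes, if nonempty, forms one part, and its probes receive the symbol $\star$.

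No new part contains a copy of $I_{k+1}$ on $Y_s$. For a single class this is clear. If the $\star$-part contained a copy, each cell of that copy would contain a class of rank $\operatorname{rk}(V)$. This would give $\operatorname{rk}(V)\ge\operatorname{rk}(V)+1$, which is impossible because the rank is finite.

*Counting addresses.* The VC dimension $D$ is less than $(R+1)(k+1)$. Otherwise, using a fresh group of $k+1$ shattered points on each level would give an $I_{k+1}$-tree of height $R+1$.

Number the traces on $Y_s$ in lexicographic order; there are at most $(t+1)^D$. A probe that does not receive $\star$ at step $s$ receives the number of its trace. Its *address* is its string of $t$ symbols, and the first $s$ symbols determine its part after step $s$. Every symbol other than $\star$ lowers the rank, so there are at most $R$ of them. All addresses therefore lie in a deterministic set of size at most
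$$\big(t(t+1)^D+1\big)^R\le M:=(t+1)^{R(R+1)(k+1)}.$$

*Concentration.* For an address $a$, let $g^a_{s,i}$ be the numbers from Lemma C.1 for the points $Y_s$ and the part with address $a_{1:s}$. Set them to zero if that part is empty. Then
$$Z\le\max_a\sum_{s\le t}g^a_{s,J_s}.$$
The $g^a_{s,i}$ depend only on $Y_{1:s}$, and $J_s$ is independent of $(Y_{1:s},J_{1:s-1})$. Apply Lemma C.1 and Hoeffding's lemma conditionally at each step, and sum over addresses:
$$\mathbb Ee^{\lambda Z}\le M\exp\big(\lambda tkc^2/2+\lambda^2t/8\big).$$
By (6) and the Chernoff bound, $\mathbb P(Z_0>tkc^2/2+1+y)\le Me^{-2y^2/t}$. For $y=t\varepsilon_t(k,R)-1$, the right side equals $\alpha/(2(t+1)^3)$.

Take a union bound over $t$ and over $c=i/(kt)$, $0\le i\le t$. With probability at least $1-\alpha/2$, for all these $t,c$ and all $v$,
$$\mu_t(v)\ge c\,\widehat\mu_t(v)-kc^2/2-\varepsilon_t(k,R).$$
The value $c=\widehat\mu_t(v)/k$ lies on the grid and gives part 1.

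*Part 2.* Use the Littlestone dimension as the rank, and take $c=1$. Every new part now has a single trace on $Y_s$. Put $g^a_{s,i}=f(Y_{s,i},v)-p_s(v)$ for any $v$ in the part. These numbers average to zero and lie in an interval of length one. Since $D\le R$, the same argument applies with $k=0$ in the bounds. ∎

## D THE STRUCTURE OF FAMILIES WITH FINITE INDEX

**Proof of Proposition 5.4 for $d=1$.** Apply the Shelah–Hodges theorem with $N+1=(m+1)^n$. Cut the probes into $m+1$ consecutive blocks of equal size. The $m$ points between the blocks give a copy of $S_{1,m}$, and repeating this within each block gives a tree of height $n$. So $S_{1,m}$ is recurrent. Reversing its rows and columns gives $1-S_{1,m}$. Listing every row and column twice therefore gives a recurrent pattern of the form (5). ∎

For the rest of this section let $2\le d<\infty$. The proposition is symmetric in $f$ and $1-f$, so we may assume that $I_d$ is recurrent. All words are over the alphabet $[d]$.

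Given bits $b_j(a,a')$ for $j\in[d]$ and distinct letters $a,a'$, define for $|\tau|<|\sigma|$
$$G(\sigma;\tau,j)=\begin{cases}\mathbf 1\{a=j\}&\text{if }\tau a\preceq\sigma,\\ b_j(a,a')&\text{if }\pi a\preceq\sigma\text{ and }\pi a'\preceq\tau\text{ for some word }\pi\text{ and }a\ne a'.\end{cases}$$
Exactly one of the two cases applies.

**Lemma D.1.** The bits can be chosen so that every finite matrix $\big(G(\sigma_r;\tau_c,j_c)\big)_{r,c}$, with $|\tau_c|<|\sigma_r|$ for all $r,c$, is recurrent.

**Proof.** *A homogeneous tree.* In a tall $I_d$-tree, colour each strong embedding $e'$ of $[d]^{\le2}$ by the array
$$\big(f(x_{e'(a'),j},\,v_{e'(a1)})\big)_{j,\ a\ne a'}.$$
Milliken's theorem gives arbitrarily tall $I_d$-trees on which this colour is constant. There are finitely many colours, so one array $(b_j(a,a'))$ occurs for arbitrarily large heights. Fix that array.

*Thinning.* Fix $n$. Number the words of $[d]^{\le n}$ as $\iota(\tau)=0,1,2,\dots$ in order of nondecreasing length. Define $\phi(\varnothing)=\varnothing$ and $\phi(\tau a)=\phi(\tau)a1\cdots1$, padded to length $\iota(\tau a)$. Pull back a sufficiently tall homogeneous tree along $\phi$. We claim that in the resulting $I_d$-tree
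$$f(x_{\tau,j},v_\sigma)=G(\sigma;\tau,j)\qquad(|\tau|<|\sigma|\le n).\tag{7}$$

If $\tau\preceq\sigma$, this is (3). Otherwise $\pi a\preceq\sigma$ and $\pi a'\preceq\tau$ with $a\ne a'$, and $\iota(\pi)<\iota(\tau)<\iota(\sigma)$. Letters of $\phi(\sigma)$ other than $1$ occur only at positions $\iota(\pi')+1$ with $\pi'$ a prefix of $\sigma$. So its letter at position $\iota(\tau)+1$ is $1$. Hence there is a strong embedding $e'$ of $[d]^{\le2}$ with
$$e'(\varnothing)=\phi(\pi),\qquad e'(a')=\phi(\tau),\qquad e'(a1)=\phi(\sigma),$$
where $e'(a)$ is the prefix of $\phi(\sigma)$ of length $\iota(\tau)$. Homogeneity now gives (7).

*Nesting.* The value of $G$ is unchanged if the same word is placed in front of $\sigma$ and $\tau$, or if letters are appended to $\sigma$. Given a matrix as in the lemma, associate with each word $r_1\cdots r_l$ of row indices the concatenation $\pi=\sigma_{r_1}\cdots\sigma_{r_l}$. Label that word with the probe $v_\pi$ and the points $x_{\pi\tau_c,j_c}$. By (7), with $n$ large enough, this is a tree of any desired height for the matrix. ∎

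**Lemma D.2.** These bits satisfy $b_j(a,a')\ne b_j(a',a)$ for all $j$ and $a\ne a'$. The functions $b_1,\dots,b_d$ are pairwise distinct.

**Proof.** Suppose that $b_j(a,a')=b_j(a',a)=\beta$. Since $d\ge2$, there is a letter $a''$ with $\mathbf 1\{a''=j\}=1-\beta$. Take the columns $(\tau,j)$ and the rows $\tau a''$, for $\tau\in\{a,a'\}^n$. The resulting matrix has $1-\beta$ on the diagonal and $\beta$ elsewhere. By Lemma D.1 it is recurrent for every $n$, contradicting $d<\infty$.

Next suppose that $b_j(a,j)=1$ for some $a\ne j$. Write $j^l$ for the word of $l$ letters $j$. Take the columns $(j^l,j)$ and the rows $j^ia1^n$, for $0\le i,l<n$. The entry is $1$ for $l<i$, it is $0$ for $l=i$, and it is $b_j(a,j)=1$ for $l>i$. So $1-I_n$ is recurrent for every $n$, again a contradiction.

Thus, for $j\ne j'$, we have $b_j(j',j)=0$, while $b_{j'}(j',j)=1-b_{j'}(j,j')=1$. ∎

**Proof of Proposition 5.4 for $d\ge2$.** Let $\sigma,\tau$ be distinct words of equal length, with letters $a,a'$ respectively at their first difference. Write $\sigma>_j\tau$ if $b_j(a,a')=1$. By Lemma D.2, exactly one of $\sigma>_j\tau$ and $\tau>_j\sigma$ holds. Moreover,
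$$G(\sigma1;\tau,j)=\mathbf 1\{\sigma>_j\tau\}.\tag{8}$$

*Separating the comparisons.* There are words $w_j^+,w_j^-$, $j\in[d]$, of a common length such that
$$w_j^+>_jw_{j'}^+\quad\text{and}\quad w_j^-<_jw_{j'}^-\qquad\text{for all }j'\ne j.\tag{9}$$
We construct the $w_j^+$ for $j$ in a set $Q\subseteq[d]$ by induction on $|Q|$. A singleton receives the empty word. If $|Q|\ge2$, Lemma D.2 gives letters $a,a'$ for which both sets $Q_\beta=\{j\in Q:b_j(a,a')=\beta\}$, $\beta\in\{0,1\}$, are nonempty. Put $a$ in front of the words constructed for $Q_1$, put $a'$ in front of those for $Q_0$, and pad at the end to a common length. Comparisons within each set are preserved, and those between the sets are decided correctly by the first letter. Exchanging the two prefixes at every stage gives the $w_j^-$.

*Building the staircases.* On $\{1,2\}^n$, each $>_j$ is a lexicographic linear order. Take $2^n>2m$ and choose words $u_{j,0}<_j\dots<_ju_{j,2m}$ in this set. For $j\in[d]$, $0\le i\le m$ and $l\in[m]$, define:

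| Sign | Row $(j,i)$ | Column $(j,l)$ |
|---|---|---|
| $+$ | $w_j^+\,u_{j,2i}\,1$ | $(w_j^+\,u_{j,2l-1},\ j)$ |
| $-$ | $w_j^-\,u_{j,2m-2i}\,1$ | $(w_j^-\,u_{j,2m-2l+1},\ j)$ |

Consider row $(j,i)$ and column $(j',l)$ of the same sign, and apply (8). If $j\ne j'$, then by (9) the entry is $0$ for sign $+$ and $1$ for sign $-$. If $j=j'$, it is $\mathbf 1\{l\le i\}$ for sign $+$ and $\mathbf 1\{l>i\}$ for sign $-$. The matrix therefore has the form (5), and it is recurrent by Lemma D.1.

Finally, (5) contains both $I_d$ and $1-I_d$, so $d^+=d^-=d$. ∎

## E LOWER BOUNDS AND CLASSIFICATION

**Proof of Theorem 5.5.** Take $m\ge1/\eta$ and a recurrent pattern $B$ of the form (5). Index its rows by $(\pm,j,i)$ and its columns by $(\pm,j,l)$. Each column index $z$ is then also a row index, and $B_{zz}$ is $1$ for sign $+$ and $0$ for sign $-$. The row $o^+=(+,1,0)$ is zero on all $+$ columns. The row $o^-=(-,1,0)$ is one on all $-$ columns.

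*Making the band homogeneous.* Let $z=(z_1,\dots,z_t)$ be a sequence of column indices. A *$z$-chain* in a $B$-tree is a sequence of words $\tau_1,\dots,\tau_{t+1}$ with $\tau_sz_s\preceq\tau_{s+1}$. It determines data $(x_{\tau_s,z_s})_{s\le t}$ and a probe $v_{\tau_{t+1}}$, and hence values of $L_t$ and $U_t$.

Every strong embedding $e'$ of $\mathcal A^{\le t}$ yields the $z$-chain $e'(\varnothing),e'(z_1),\dots,e'(z_1\cdots z_t)$. Conversely, every $z$-chain arises in this way, by filling in the other images level by level. Colour $e'$ by the list, over all $z$, of the pairs $(\lfloor L_t/\eta\rfloor,\lfloor U_t/\eta\rfloor)$ on these chains. Milliken's theorem gives a $B$-tree of height $2t$ with the property
$$\text{on two chains with the same }z,\text{ the values of }L_t\text{ differ by at most }\eta,\text{ as do those of }U_t.\tag{10}$$

*Two streams.* For $s\le t$, draw independently a Bernoulli($q$) variable $\beta_s$, a uniform $+$ column $z_s^+$, and a uniform $-$ column $z_s^-$. Let $l_s^\pm\in[m]$ be their last coordinates. Put $z_s=z_s^+$ if $\beta_s=1$, and $z_s=z_s^-$ otherwise.

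Each stream starts at the root and descends two levels per step. At its current node $\tau$, it acts as follows.

| Stream | Intermediate node | If $\beta_s=1$ | If $\beta_s=0$ |
|---|---|---|---|
| A | $\tau'=\tau z_s^-$ | emit $x_{\tau',z_s^+}$, move to $\tau'z_s^+$ | emit $x_{\tau,z_s^-}$, move to $\tau'o^+$ |
| B | $\tau'=\tau z_s^+$ | emit $x_{\tau,z_s^+}$, move to $\tau'o^-$ | emit $x_{\tau',z_s^-}$, move to $\tau'z_s^-$ |

After time $t$, both streams repeat a fixed point. Let $v^A$ and $v^B$ be the probes at the final nodes. In each stream, the emitting nodes and the final node form a $z$-chain, with the same $z$. In both, the empirical mean at the final probe is $\frac1t\sum_s\beta_s$.

*The targets.* Condition on $z^-_{1:t}$, and regard A under this conditional law as a stream in its own right. Its possible emissions at a step are distinct points. Indeed, the columns of $S$ are distinct and nonzero, while $f(x_{\tau,z_s^-},\cdot)$ vanishes at all probes below $\tau'$. So the past observations determine the current node.

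The conditional law $P_s$ therefore puts mass $q/(dm)$ on each $+$ point of $\tau'$, and mass $1-q$ on $x_{\tau,z_s^-}$. By (3),
$$\theta_s(v^A)=\frac{q\,\beta_s\,l_s^+}{dm}.\tag{11}$$
These variables are i.i.d. in $[0,1]$, with mean $q^2(m+1)/(2dm)\le q^2/(2d)+\eta$. Coverage holds simultaneously over probes, so it applies at $v^A$. Together with Hoeffding's inequality, this shows that on the data of A
$$L_t(v^A)\le\frac{q^2}{2d}+2\eta,$$
except with probability at most $\alpha+e^{-2t\eta^2}$. The bound holds for every value of $z^-_{1:t}$, and hence unconditionally.

For B, condition on $z^+_{1:t}$ instead. Then $1-\theta_s(v^B)=(1-q)(1-\beta_s)l_s^-/(dm)$. With the same bound on the failure probability, on the data of B
$$U_t(v^B)\ge1-\frac{(1-q)^2}{2d}-2\eta.$$

*Conclusion.* We also have $|\frac1t\sum_s\beta_s-q|\le\eta$, except with probability at most $2e^{-2t\eta^2}$. The three failure probabilities sum to less than one, so some outcome satisfies all three inequalities. By (10), the bound on $U_t$ transfers from the data and probe of B to those of A with a loss of $\eta$. ∎

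**Proof of Theorem 5.6.** *Case $d=0$.* Theorem 5.3(2), applied to $f$ and $1-f$, gives a valid band of vanishing width around $\widehat\mu_t$. So $\mathsf w=0$. Since $\alpha$ can be arbitrarily small, $\Delta=0$ as well.

*Case $1\le d<\infty$.* Since $q^2+(1-q)^2\ge1/2$, the band (4) has width at most $1-1/(4d)+2\varepsilon_t(d,R)$. Theorem 5.5 with $q=1/2$ shows that every valid band has worst-case width at least $1-1/(4d)-5\eta$ for all large $t$. Letting $\eta\to0$ gives $\mathsf w=1-1/(4d)$.

On $[0,1]$ we have $q-q^2/(2d)\le1-1/(2d)$. So (4) gives, for every stream,
$$\mathbb E\sup_v|\widehat\mu_t(v)-\mu_t(v)|\le1-\frac1{2d}+\varepsilon_t(d,R)+\alpha.$$
Let $t\to\infty$ and then $\alpha\to0$. In the other direction, take stream A with $q=1$ and fixed $z^-_{1:t}$. By (11), its expected deviation at $v^A$ is $1-(m+1)/(2dm)$, for any $t$ and $m$. Thus $\Delta$ exists and equals $1-1/(2d)$.

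*Case $d=\infty$.* By symmetry, assume that every $I_k$ is recurrent. In an $I_k$-tree of height $t$, choose at each node $\tau$ a uniform $j\in[k]$, emit $x_{\tau,j}$ and move to $\tau j$. The final probe $v$ has $\widehat\mu_t(v)=1$ and $\mu_t(v)=1/k$. Hence $\Delta=1$.

A valid band must have $L_t(v)\le1/k$ on at least one outcome. The deterministic stream that produces this outcome has $\mu_t(v)=1$, so $U_t(v)=1$ on the same data. Since $k$ is arbitrary, $\mathsf w=1$. ∎

**Proof of Remark 5.7.** The estimator is the midpoint of (4) before clipping, so its limiting risk is at most $\mathsf w/2$.

Property (10) does not use validity, and so it applies to any $[0,1]$-valued estimator. Take $q=1/2$. The estimates at $v^A$ and $v^B$ differ by at most $\eta$, while the two targets differ in expectation by at least $\mathsf w-2\eta$. The two expected errors therefore sum to at least $\mathsf w-3\eta$. One of the conditioned streams has risk at least half of this, and $\eta$ is arbitrary. ∎
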